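\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\newsec}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\trs}{\mathsf{T}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Open Reversible Reaction-Diffusion Networks with Monotone Kinetics:\\
Exact Graph Conditions for Uniqueness and Stability of Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which reversible reaction networks have at most one positive steady state in a diffusive medium driven through its boundary, for every geometry, all diffusion coefficients and boundary data, and every monotone kinetics. We assume that no species occurs on both sides of a reaction and that all concentrations are prescribed on a common part of the boundary. The answer is read off from the species-reaction graph, once proportional rows and columns of the stoichiometric matrix are merged: every cycle has stoichiometric ratio one, and no connected component contains both a species and a reaction of degree three or more. The same condition characterizes the networks whose well-mixed dynamics is nonexpansive on compatibility classes in a norm independent of the kinetics. Every other network has two steady states on a ring of at most eight compartments, for some thermodynamically balanced monotone kinetics. Mass action kinetics also yields two steady states, if more compartments, input flows and compartment-dependent rate constants are allowed. Stability for all media, diffusion coefficients and monotone kinetics holds exactly when, in addition to the graph condition, no reaction involves more than two species.
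\end{abstract}

\section{Introduction}

Chemical species that react and diffuse in a region $M$ are modeled by the system
\begin{equation}\label{eq:rd}
\frac{\partial x}{\partial t}=D\Delta x+Sv(x),
\end{equation}
where $x$ is the vector of concentrations, $D$ a positive diagonal matrix, $S$ the stoichiometric matrix and $v$ the vector of reaction rates. In biochemical applications $S$ is usually known, while the rates and the geometry are not. One therefore asks which dynamical properties are decided by $S$ alone.

Building on the theory of balanced networks \cite{SRJ}, Seslija, van der Schaft and Scherpen \cite{SSS} wrote \eqref{eq:rd} as a port-Hamiltonian system with boundary ports and derived an open compartmental model from it. They proved that, when the ports are closed, all compartments converge to a common equilibrium. For constant diffusion coefficients, their persistence hypothesis now follows from the preprint \cite{OAI}. The purpose of the ports, however, is interconnection and control, and under a sustained drive the free energy is no longer a Lyapunov function. The first question about the open system is whether the inputs determine the steady state.

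For a single stirred reactor this question has a mature theory: injectivity and the species-reaction graph \cite{CF1,CF2,BC}, and concordance \cite{SF}, which characterizes injectivity for all weakly monotonic kinetics. These tests can be applied to one compartmental model at a time, and it is known that compartments can create multistationarity \cite{HFWS}. Conditions that are uniform in the geometry come from contraction theory \cite{Arcak,AS}, and they are only sufficient. A related line of work looks for norms and Lyapunov functions that serve all monotone kinetics at once \cite{MKO,BG,AA,DAJS}. It provides algorithms, necessary conditions and families of examples but, to our knowledge, no list of the networks for which such a norm exists.

In this paper we show that the two problems have the same answer, and we give the list. We treat reversible networks with no species on both sides of a reaction, and all species share the same ports. Uniqueness of the steady state for all media and all monotone kinetics holds if and only if a kinetics-independent norm exists. This happens if and only if each connected part of the network, after a simple reduction, belongs to one of two families (Theorem~\ref{th:main}). That these families are nonexpansive is known \cite{MKO,AA,DAJS}. The new part is the converse: every other network can be made multistationary with at most eight compartments. This includes networks whose species-reaction graph is a tree.

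In the second part of the paper we determine the smaller class of networks for which stability, too, is independent of the medium, the diffusion coefficients and the monotone kinetics (Theorem~\ref{th:dyn}). We then apply the results to the enzyme reaction studied in \cite{SSS}. Its steady state is always unique, but one competitive inhibitor destroys this property.

\newsec{Notation} $\mR^m_+$ is the set of vectors with strictly positive entries, $e_i$ is a coordinate vector, and $\one$ is a vector of ones. We write $x^\alpha=\prod_i x_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Superscripts $a,b$ label compartments. Given vectors $\zeta^1,\dots,\zeta^N$, we denote by $\zeta_j\in\mR^N$ the vector of their $j$-th components. To \emph{scale} a matrix is to multiply its rows and columns by nonzero real numbers.

\section{Open Reaction-Diffusion Networks}

\newsec{Stoichiometry} There are $m$ species and $r$ reversible reactions. Reaction $j$ connects distinct complexes $\alpha_j,\beta_j\in\mathbb{Z}^m_{\ge0}$, and the $j$-th column of $S$ is $s_j=\beta_j-\alpha_j$. Throughout, $\alpha_j$ and $\beta_j$ have \emph{disjoint supports}. Enzymes are thus represented through their intermediate complexes. A reaction with $|\alpha_j|=|\beta_j|=1$ is an \emph{isomerization}.

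\newsec{Monotone Kinetics} A $C^1$ map $v:\mR^m_+\to\mR^r$ is a \emph{monotone kinetics} if
\[
\frac{\partial v_j}{\partial x_i}(x)=-g_{ij}(x)\,S_{ij},\qquad g_{ij}(x)\ge0 .
\]
The numbers $g_{ij}$, defined for $S_{ij}\ne0$, are its \emph{sensitivities}. The kinetics is \emph{strictly monotone} if they are positive. An example is mass action, $v_j=k_j^+x^{\alpha_j}-k_j^-x^{\beta_j}$ with $k_j^\pm>0$. As in \cite{SSS}, a kinetics is \emph{balanced} if
\[
v_j(x)=\kappa_j(x)\Big[\Big(\frac{x}{x^*}\Big)^{\alpha_j}-\Big(\frac{x}{x^*}\Big)^{\beta_j}\Big],\qquad \kappa_j(x)>0,
\]
for a thermodynamic equilibrium $x^*\in\mR^m_+$. Define the rank-one matrices $R_{ij}=S_{ij}\,s_je_i^\trs$. For monotone $v$, integration along a segment gives
\begin{equation}\label{eq:diff}
Sv(\tilde x)-Sv(x)=-\sum_{i,j}\bar g_{ij}R_{ij}(\tilde x-x),\qquad \bar g_{ij}\ge0 .
\end{equation}

\newsec{Distributed Model} Let $M$ be a compact connected Riemannian manifold with smooth boundary, and let $\Gamma$ be a nonempty union of components of $\partial M$. We consider \eqref{eq:rd} with $x$ prescribed on $\Gamma$ and the flux $D\partial_\nu x$ prescribed on $\partial M\setminus\Gamma$. The kinetics may depend on the position $\xi\in M$. Solutions are positive and classical up to the boundary.

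\newsec{Compartmental Model} Take a connected graph on $N$ compartments with volumes $V_a>0$ and conductances $c_{ab}=c_{ba}\ge0$. Compartment $a$ receives a flow $u^a\in\mR^m$. It is joined, with conductance $\gamma_a\ge0$, to a reservoir of composition $\rho^a\in\mR^m_+$, and at least one $\gamma_a$ is positive. The model is
\begin{equation}\label{eq:comp}
V_a\dot x^a=\sum_b c_{ab}D(x^b-x^a)+\gamma_aD(\rho^a-x^a)+V_aSv^a(x^a)+u^a .
\end{equation}
On a triangulation, the volumes and conductances are the discrete Hodge stars of \cite{SSS}. Here they are arbitrary.

Let $L_0$ be the weighted Laplacian of the graph and $V=\diag(V_a)$. The \emph{grounded Laplacian} $L=L_0+\diag(\gamma_a)$ is positive definite, and its inverse has positive entries. With $X=(x^1,\dots,x^N)$, the steady states are the solutions of
\[
\Phi(X):=(L\otimes D)X-\big(V_aSv^a(x^a)\big)_a=\big(\gamma_aD\rho^a+u^a\big)_a .
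\]
The derivative of $\Phi$ depends on $X$ only through the sensitivities $g=(g^a_{ij})$. It equals
\[
J(g)=L\otimes D+\diag_a\Big(V_a\sum_{i,j}g^a_{ij}R_{ij}\Big).
\]
By a \emph{ring} we mean a single vertex, a single edge or a cycle.

\newsec{The Reduced Graph} Delete the zero rows of $S$. Keep one row from each class of proportional rows, and one column from each class of proportional columns. The resulting matrix is \emph{reduced}: no two rows and no two columns are proportional. The \emph{reduced graph} is the bipartite graph on its rows (species) and columns (reactions), with an edge for each nonzero entry. The \emph{ratio} of a cycle $i_1,j_1,\dots,i_n,j_n,i_{n+1}=i_1$ is $\prod_k|S_{i_kj_k}/S_{i_{k+1}j_k}|$, which is invariant under scaling. Cycles of ratio one are the s-cycles of \cite{CF2}. Our conditions are:
\begin{itemize}
\item[(C1)] Every cycle of the reduced graph has ratio one.
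\item[(C2)] In each connected component of the reduced graph, either all species have degree at most two, or all reactions have degree at most two.
\end{itemize}
The entries on a spanning forest can always be scaled to $1$, and every other edge closes a cycle. Hence (C1) holds exactly when $S$ can be scaled to have entries in $\{0,\pm1\}$, and both conditions can be checked in polynomial time.

\begin{thm}\label{th:main}
For a reversible network with no species on both sides of a reaction, the following are equivalent.
\begin{itemize}
\item[(a)] Conditions {\rm(C1)} and {\rm(C2)} hold.
\item[(b)] There is a norm on $\im S$ such that, for every monotone kinetics and any two positive solutions of $\dot x=Sv(x)$ with $\tilde x(0)-x(0)\in\im S$, the distance $\|\tilde x(t)-x(t)\|$ is nonincreasing.
\item[(c)] Every distributed model and every compartmental model with monotone kinetics has at most one positive steady state.
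\end{itemize}
If {\rm(a)} fails, then each of the following classes contains a model with $D=I$ and two distinct positive steady states:
\begin{itemize}
\item[(i)] rings of at most eight compartments, with $u=0$ and the same strictly monotone balanced kinetics in every compartment;
\item[(ii)] compartmental models with input flows and mass action kinetics whose rate constants depend on the compartment; if the network has no isomerization, all compartments can be balanced at a common $x^*$;
\item[(iii)] distributed models on a flat cylinder, with $\Gamma=\partial M$ and position-dependent monotone kinetics.
\end{itemize}
\end{thm}

The proof occupies the next three sections.

\section{Nonexpansive Networks}

A linear functional $\ell$ of dual norm one is \emph{norming} for $z$ if $\ell(z)=\|z\|$. The right derivative of $\|z(t)\|$ is the maximum of $\ell(\dot z)$ over the norming functionals. Therefore (b) is equivalent to the inequality
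\begin{equation}\label{eq:diss}
\ell\big(Sv(\tilde x)-Sv(x)\big)\le0
\end{equation}
for all monotone $v$, all $x,\tilde x\in\mR^m_+$ with $\tilde x-x\in\im S$, and all $\ell$ norming for $\tilde x-x$. The next proposition is essentially known \cite{MKO,AA,DAJS}. We include the short proof.

\begin{prp}\label{pr:ab}
In Theorem~\ref{th:main}, {\rm(a)} implies {\rm(b)}.
\end{prp}

\begin{proof}
By \eqref{eq:diff}, we need a norm on $\im S$ with $\ell(R_{ij}z)\ge0$ whenever $\ell$ is norming for $z$. Scaling $S$ changes the $R_{ij}$ only by positive factors and a diagonal change of coordinates. We may thus assume that the entries are in $\{0,\pm1\}$ and that proportional rows or columns are equal. Equal rows give equal coordinates on $\im S$, so deleting duplicates does not change the set of maps $R_{ij}$ on this space. We may therefore take $S$ reduced. We may also take its graph connected, since the norms of the components can be added.

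It suffices to make each $\Pi_{ij}=I-R_{ij}$ nonexpansive, for then $\ell(R_{ij}z)=\|z\|-\ell(\Pi_{ij}z)\ge0$.

If all reactions have degree at most two, then $\Pi_{ij}$ sets $z_i$ to zero and adds $\pm z_i$ to at most one other coordinate. It does not increase $\|z\|=\sum_i|z_i|$.

If all species have degree at most two, put $\|z\|=\min\{\|\zeta\|_\infty: S\zeta=z\}$. We have $\Pi_{ij}S\zeta=S\zeta'$, where $\zeta'$ differs from $\zeta$ only in $\zeta'_j=\zeta_j-S_{ij}(S\zeta)_i$. This number is $0$ or $\pm\zeta_k$ for some $k$. Hence $\|\zeta'\|_\infty\le\|\zeta\|_\infty$.
\end{proof}

The passage to spatial models is a maximum principle for convex sets, in the spirit of \cite{W}.

\begin{prp}\label{pr:bc}
In Theorem~\ref{th:main}, {\rm(b)} implies {\rm(c)}.
\end{prp}

\begin{proof}
Let $x,\tilde x$ be steady states of a distributed model and put $z=D(\tilde x-x)$. Then $-\Delta z=Sv(\xi,\tilde x)-Sv(\xi,x)$ with homogeneous boundary conditions. For $q\perp\im S$, the function $q^\trs z$ is harmonic and hence zero. So $z$ takes values in $\im S$. Let $\psi\ge1$ solve
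\begin{equation}\label{eq:psi}
-\Delta\psi=1\ \text{ in }M,\qquad \psi=1\ \text{ on }\Gamma,\qquad \partial_\nu\psi=1\ \text{ on }\partial M\setminus\Gamma .
\end{equation}
Suppose that $c=\max\|z\|/\psi$ is positive and attained at $\xi_0$, and let $\ell$ be norming for $z(\xi_0)$. The function $\varphi=\ell(z)-c\psi$ attains its maximum, zero, at $\xi_0$. This point is not on $\Gamma$, where $z=0$. It is not on the rest of the boundary, where $\partial_\nu\varphi=-c<0$. Thus it is interior, and $-\Delta\varphi(\xi_0)\ge0$.

On the other hand, the kinetics $w\mapsto v(\xi_0,D^{-1}w)$ is monotone. Applying \eqref{eq:diss} to it at $Dx(\xi_0)$ and $D\tilde x(\xi_0)$ gives $-\Delta\varphi(\xi_0)\le-c$, a contradiction.

For a compartmental model the argument is the same, with $V^{-1}L$ in place of $-\Delta$ and $\psi=L^{-1}V\one$. At a vertex $a$ where $\varphi$ attains its maximum zero, we have $(L\varphi)^a\ge0$.
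\end{proof}

\section{Obstructions in the Reduced Graph}

In this section $S$ is any real matrix. Let $\zeta^1,\dots,\zeta^N\in\mR^r$ and $z^a=S\zeta^a$. One should think of $z$ as the difference of two steady states, and of $L\zeta_j$ as the difference of the rates of reaction $j$.

A number $\phi$ is \emph{admissible} for column $j$ at vertex $a$ if $\phi=0$ or
\begin{equation}\label{eq:adm}
\phi\,S_{ij}z^a_i<0\quad\text{for some row } i .
\end{equation}
Column $j$ is \emph{free} at $a$ if numbers of both signs are admissible there. An admissible sign remains admissible under small changes of $\zeta$.

A \emph{discord} for a grounded Laplacian $L$ is a nonzero $\zeta$ such that every $(L\zeta_j)^a$ is admissible. This is a spatial form of the sign condition of Shinar and Feinberg \cite{SF}. The existence of a discord is invariant under scaling and under permutations of rows and columns. A discord of a submatrix, extended by zero, is a discord of the whole matrix.

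It is easier to construct examples without reservoirs. A \emph{seed} consists of the Laplacian $L_0$ of a ring and a family $\zeta$ with two properties: every $(L_0\zeta_j)^a$ is admissible, and for every column each of the two signs is admissible at some vertex.

\begin{lem}\label{le:ground}
If $(L_0,\zeta)$ is a seed, then every grounded Laplacian $L$ sufficiently close to $L_0$ has a discord.
\end{lem}

\begin{proof}
Fix $j$ and put $\tau=\one^\trs L\zeta_j$, which tends to zero as $L\to L_0$. Choose a vertex $a$ at which $\tau$ is admissible, and define $\tilde\zeta_j=L^{-1}(L_0\zeta_j+\tau e_a)$. The difference $w=\tilde\zeta_j-\zeta_j$ satisfies
\[
Lw=(L_0-L)\zeta_j+\tau e_a .
\]
The right-hand side tends to zero, and its entries sum to zero. The latter fact gives $\sum_b\gamma_bw^b=0$, so $\min w\le0\le\max w$. Since the ring is connected,
\[
\|w\|_\infty^2\le(\max w-\min w)^2\le C\,w^\trs Lw ,
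\]
with $C$ independent of $L$ near $L_0$. Hence $w\to0$. For $L$ close to $L_0$, each nonzero entry of $L\tilde\zeta_j$ has a sign that is admissible for $\zeta$, and therefore for $\tilde\zeta$. Finally, $\tilde\zeta\neq0$ because $\zeta\neq0$.
\end{proof}

\newsec{Contraction of Paths} Suppose that the graph of $S$ contains a path $i,c,d,j$, where the column $c$ and the row $d$ have degree two and $S_{ij}=0$. Scale row $d$ and column $c$ so that $S_{dc}=1$ and $S_{dj}=-1$. The \emph{contraction} $S'$ is obtained by deleting $c$ and $d$ and setting $S'_{ij}=S_{ic}$. It preserves the ratios of cycles, and it preserves the property of having entries in $\{0,\pm1\}$.

\begin{lem}\label{le:series}
If $S'$ has a discord for $L$, then so does $S$.
\end{lem}

\begin{proof}
Let $\zeta$ be a discord of $S'$ and put $\phi=L\zeta_j$. We define $\theta\in\mR^N$. Where $\phi^a\ne0$, put $\theta^a=\sgn\phi^a$ if row $i$ satisfies \eqref{eq:adm} for $\phi^a$ in $S'$, and $\theta^a=-\sgn\phi^a$ otherwise. At the other vertices require $(L\theta)^a=0$. This is possible because the principal submatrices of $L$ are invertible.

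Set $\zeta_c=\zeta_j+\varepsilon\theta$ with $\varepsilon>0$ small. Then $L\zeta_c$ has the same signs as $\phi$, we have $z_d=\varepsilon\theta$, and the other components of $z$ change by $O(\varepsilon)$. In the first case, \eqref{eq:adm} holds for column $c$ through row $i$ and for column $j$ through row $d$. In the second case, it holds for column $c$ through row $d$ and for column $j$ through the same row as before. The other columns remain admissible.
\end{proof}

\newsec{Five Obstructions} In the following matrices, $*$ denotes an arbitrary entry:
\[
S_1=\begin{pmatrix}1&1\\1&t\end{pmatrix},\qquad
S_2=\begin{pmatrix}\sigma&1\\1&-\sigma\end{pmatrix},\qquad
S_3=\begin{pmatrix}1&1&1\\1&1&p\\1&q&*\end{pmatrix},
\]
\[
S_4=\begin{pmatrix}1&1&1\\1&-1&0\\1&0&h\end{pmatrix},\qquad
S_5=\begin{pmatrix}1&1&1&*\\1&0&0&1\\1&0&0&p\\ {*}&1&q&*\end{pmatrix}.
\]
Here $0<t\ne1$, $0<\sigma<1$, $p\ne1$, $q\ne1$ and $h\ne\frac12$. All five matrices are invertible. Indeed, the determinants of $S_3$ and $S_5$ are $\pm(1-p)(1-q)$, and that of $S_4$ is $1-2h$.

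\begin{lem}\label{le:five}
The matrices $S_1,\dots,S_5$ have seeds on $1,8,2,2,3$ vertices, respectively.
\end{lem}

\begin{proof}
For $S_1$ take one vertex and $z=(1,-1)$. Both columns are free.

For $S_2$ choose $\theta$ with $1-\sigma<\theta<(1-\sigma)/\sigma$, and a small $\eta>0$. Put
\[
\zeta^1=(1+\eta,\ \theta-1),\qquad \zeta^2=(1-\eta,\ \theta+1),\qquad \zeta^{a+2}=(-\zeta^a_2,\ \zeta^a_1).
\]
On the cycle with eight vertices, give the edges $12$, $34$, $56$, $78$ conductance $1/(2\eta)$ and the other edges conductance $1/(\theta-\eta)$. By the choice of $\theta$, the entries of $z^1$ and $z^2$ are positive. Moreover, $z^{a+2}=(z^a_2,-z^a_1)$. So the second column is free at $1,2,5,6$ and the first is free at $3,4,7,8$. At the vertices $8,1,2,3$ the values of $\zeta_1$ are $1+\theta$, $1+\eta$, $1-\eta$, $1-\theta$. Hence $L_0\zeta_1$ vanishes at $1$ and $2$. By symmetry it vanishes at $5$ and $6$, and $L_0\zeta_2$ vanishes at $3,4,7,8$.

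In the remaining cases the conductances are one, and $\zeta^a=\bar\zeta+\delta^a$, where $\bar\zeta$ is specified through its image $\bar z$.

For $S_3$ take $\bar z=(0,-2,2)$, $\delta^1=e_1$ and $\delta^2=-e_1$. Then $z^1=(1,-1,3)$ and $z^2=(-1,-3,1)$. The first column is free at both vertices. The vectors $\zeta_2,\zeta_3$ are constant, and $z_1$ takes both signs, which supplies both signs for these two columns.

For $S_4$ take $\bar z=(0,0,4)$, $\delta^1=(0,1,0)$ and $\delta^2=(-3,2,0)$. Then $z^1=(1,-1,4)$ and $z^2=(-1,-5,1)$. The first column is free at both vertices. The second is free at vertex $2$, and $(L_0\zeta_2)^1=-1$ is admissible because $z^1_1>0$. The vector $\zeta_3$ is constant, and $z_1$ takes both signs.

For $S_5$ take a triangle, $\bar z=(0,0,T,T)$ with $T$ large, and
\[
\delta^1=(-1,2,0,0),\qquad\delta^2=(1,-2,0,0),\qquad\delta^3=(-8,7,0,0).
\]
Along the three vertices, $z_1=(1,-1,-1)$ and $z_2=(-1,1,-8)$, while $z_3$ and $z_4$ are positive. The first column is free everywhere. The second is free at vertices $2$ and $3$, and $(L_0\zeta_2)^1=-1$ is admissible because $z^1_4>0$. The vectors $\zeta_3,\zeta_4$ are constant. The rows $1$ and $2$, respectively, supply both signs for these columns.
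\end{proof}

\begin{prp}\label{pr:obstruct}
If {\rm(C1)} or {\rm(C2)} fails, there is a ring Laplacian $L_0$ on at most eight vertices such that $S$ has a discord for every grounded Laplacian sufficiently close to $L_0$.
\end{prp}

\begin{proof}
By Lemmas~\ref{le:ground}--\ref{le:five}, it suffices to reach one of $S_1,\dots,S_5$ by taking submatrices, contracting, scaling and permuting. We may assume that $S$ is reduced.

Suppose that (C1) fails. A chord splits a cycle into two shorter cycles whose ratios multiply to the original one. So a shortest cycle of ratio different from one has no chord, and it is the graph of a square submatrix. Repeated contraction gives a $2\times2$ matrix without zero entries whose cross ratio $t=S_{11}S_{22}/(S_{12}S_{21})$ satisfies $|t|\ne1$. The number $t$ determines this matrix up to scaling, and exchanging the rows inverts $t$. We obtain $S_1$ if $t>0$, and $S_2$ if $t<0$.

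Now suppose that (C1) holds and (C2) fails. Scale the entries to $0,\pm1$. Call a $2\times2$ submatrix without zero entries a \emph{block}.

\emph{Step 1: a singular block.} Suppose that there is a singular block, and scale it to consist of ones. As $S$ is reduced, a third column has different entries in its two rows, and a third row has different entries in its two columns. After permuting and scaling, these three rows and columns form $S_3$.

\emph{Step 2: contraction.} Assume that $S$ has no singular block. Among the rows $i$ and columns $j$ of degree at least three, choose a pair at minimal distance. The interior vertices of a shortest path between them have degree two. Contract this path to an edge.

The resulting matrix is still reduced. Indeed, the remaining rows other than $i$ have lost only zero entries. Row $i$ has at least two nonzero entries outside column $j$, so a row proportional to it would give a singular block in $S$. The same argument applies to the columns. If the new matrix has a singular block, Step~1 applies to it. We may therefore assume that $S$ is reduced, has no singular block, and has $S_{ij}\ne0$ with $i$ and $j$ of degree at least three.

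\emph{Step 3: the entry $(i,j)$ lies in a block.} Let the block have rows $i,l$ and columns $j,k$. It is nonsingular, so changes of sign bring it to $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Choose a third column $k'$ with $S_{ik'}\ne0$ and a third row $l'$ with $S_{l'j}\ne0$. Then $S_{lk'}=0$, since otherwise column $k'$ would form a singular block with $j$ or with $k$. Likewise $S_{l'k}=0$. We obtain $S_4$ with $h\in\{0,\pm1\}$.

\emph{Step 4: the entry $(i,j)$ lies in no block.} Choose two further neighbors $k,k'$ of $i$ and two further neighbors $l,l'$ of $j$, and scale these five edges to $1$. The entries in rows $l,l'$ and columns $k,k'$ vanish. As $S$ is reduced, a fourth column has different entries in rows $l,l'$, and a fourth row has different entries in columns $k,k'$. After permuting and scaling, we obtain $S_5$.
\end{proof}

\section{Kinetic Realization}

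We now turn a discord into two steady states.

\begin{lem}\label{le:neg}
Let $D=I$ and $V=I$. If $S$ has a discord for $L$, then $\det J(g)<0$ for some $g\ge0$.
\end{lem}

\begin{proof}
For each nonzero $\phi^a_j=(L\zeta_j)^a$, choose a row $i$ as in \eqref{eq:adm} and put $g^a_{ij}=-\phi^a_j/(S_{ij}z^a_i)>0$. Set all other sensitivities to zero. Then $J(g)z=0$. Since $\zeta\ne0$, some $\phi^a_j$ is nonzero, and so $z\ne0$.

Each sensitivity multiplies a matrix of rank one. Hence $\det J$ is a polynomial of degree at most one in each of them. Its constant term is positive and it has a nonnegative zero, so some monomial has a negative coefficient. Give the variables of this monomial a large common value, and set the others to zero.
\end{proof}

\begin{lem}\label{le:real}
Fix $D$, $V$, a grounded Laplacian with all $\gamma_a>0$, and $g\ge0$. There is an open ball $U\subset\mR^m_+$ such that, for every small $\varepsilon>0$, some smooth, strictly monotone, balanced kinetics, common to all compartments, has the following properties. Every $X\in U^N$ is a steady state for $u=0$ and positive reservoir compositions determined by $\Phi(X)$. The sensitivities are $g+O(\varepsilon)$ at one point of $U^N$ and $O(\varepsilon)$ at another.
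\end{lem}

\begin{proof}
Let $A_j(x)=x^{\alpha_j}-x^{\beta_j}$, and choose $\bar x\in\mR^m_+$ with all $A_j(\bar x)\ne0$. Reversing a reaction does not change its sensitivities, so we may assume $A_j(\bar x)>0$. At $X=(\bar x,\dots,\bar x)$, the vector $(L\otimes D)X=(\gamma_aD\bar x)_a$ is positive. Choose a ball $U$ around $\bar x$, with closure in $\mR^m_+$, and $\tau>0$ such that $A_j\ge2\tau$ on $U$ and all entries of $(L\otimes D)X$ exceed $\tau$ on $U^N$.

Pick $x^0,x^1,\dots,x^N\in U$ that differ pairwise in every coordinate. For $S_{ij}\neq0$, choose a smooth function $h_{ij}:\mR\to[0,\varepsilon]$ with
\[
S_{ij}h_{ij}'\le0,\qquad h_{ij}'(x^0_i)=0,\qquad h_{ij}'(x^a_i)=-g^a_{ij}S_{ij}\quad(1\le a\le N).
\]
A sum of sufficiently narrow smooth steps will do. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\tau]$ and to $1$ on $[2\tau,\infty)$. Define
\[
v_j(x)=\varepsilon A_j(x)+\chi\big(A_j(x)\big)\sum_{i:\,S_{ij}\ne0}h_{ij}(x_i).
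\]
Since $\partial A_j/\partial x_i$ has the sign of $-S_{ij}$, this kinetics is strictly monotone. The quotient $v_j/A_j$ extends to a smooth function that is at least $\varepsilon$, so the kinetics is balanced with $x^*=\one$.

On $U$ we have $v=O(\varepsilon)$. Hence $\Phi>0$ on $U^N$, and $X$ is a steady state for $\rho^a=\gamma_a^{-1}D^{-1}\Phi^a(X)$. The two required points are $(x^1,\dots,x^N)$ and $(x^0,\dots,x^0)$.
\end{proof}

We also use a standard fact: a $C^1$ map from a connected open subset of $\mR^n$ to $\mR^n$ is not injective if its Jacobian determinant takes both signs. The reason is that the local Brouwer degree of a continuous injective map is locally constant.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Propositions~\ref{pr:ab} and~\ref{pr:bc}, it remains to establish (i)--(iii) when (a) fails. Take $L_0$ from Proposition~\ref{pr:obstruct}, and let $D=I$, $V=I$ and $L=L_0+\gamma I$ with $\gamma>0$ small. Lemma~\ref{le:neg} gives $g\ge0$ with $\det J(g)<0$.

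(i) Since $\det J(0)>0$, for the kinetics of Lemma~\ref{le:real} the determinant of $\Phi'$ takes both signs on $U^N$. So two distinct points of $U^N$ have the same image. They are steady states for the same reservoirs.

(ii) We first separate the sensitivities. For each $g^a_{ij}>0$, attach a new compartment of unit volume to $a$ with conductance $K$, and move this sensitivity to it. Put $R=g^a_{ij}R_{ij}$. Eliminating the new compartment by a Schur complement produces the positive factor $\det(KI+R)$. It adds to the block of $a$ the matrix $KR(KI+R)^{-1}$, which tends to $R$ as $K\to\infty$. For large $K$ the determinant is therefore still negative, and every compartment has at most one nonzero sensitivity.

Such sensitivities can be approximated by mass action. Let $g_{ij}$ be the prescribed one, and orient reaction $j$ so that $i$ is a reactant. The mass action sensitivities are $k^+_jx^{\alpha_j}/x_l$ for reactants $l$ and $k^-_jx^{\beta_j}/x_l$ for products $l$. Let $T$ be large.
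\begin{itemize}
\item If $|\alpha_j|\ge2$, take $k_j^-=k_j^+$ and $x_i=T$. Set the other reactants to $T^2$ and the products to $1$.
\item If $|\alpha_j|=1$ and $|\beta_j|\ne1$, take $k_j^-=k_j^+$ and set the products to $1/T$.
\item For an isomerization, take $k^-_j=k^+_j/T$.
\end{itemize}
Set all unspecified concentrations to $1$. In each case the other sensitivities of the reaction are at most $g_{ij}/T$. Choose $k^+_j$ to give $g_{ij}$ its prescribed value, and give all remaining reactions tiny constants with $k^+=k^-$. We obtain a positive state $X$ with $\det\Phi'(X)<0$.

If there is no isomerization, every compartment is balanced at $x^*=\one$. At this equilibrium, $\Phi'=L\otimes I+\diag_a(\sum_jk^{a,+}_js_js_j^\trs)$ is positive definite. So $\Phi$ is not injective.

In general we use an argument of \cite{CF1}. Multiplying all rate constants by a suitable number in $(0,1)$ gives $\Phi'(X)z=0$ with $z\ne0$. Choose positive states $\hat X$ and $\tilde X=\hat X+z$ such that $\ln(\tilde X/\hat X)=z/X$ entrywise. In each compartment, $\tilde x^\alpha-\hat x^\alpha$ then has the same sign as the derivative of $x^\alpha$ at $X$ in the direction $z$. After multiplying each rate constant by a suitable positive number, we thus have $\Phi(\tilde X)=\Phi(\hat X)$.

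In both cases, a choice of $u$ makes the two states steady.

(iii) Place the vertices of the ring at points $\theta_a$ of a circle, so that the arc lengths are the reciprocals of the conductances. For two vertices use two parallel arcs of twice that length, and for one vertex use any circle. Let $G$ be the Green function of $-\partial_\theta^2+\omega^2$ on this circle. Solving the equation on each arc shows that the inverse of the matrix $(G(\theta_a,\theta_b))$ is a grounded Laplacian $L_\omega$. An arc of length $l$ has conductance $\omega/\sinh(\omega l)$ and adds $\omega\tanh(\omega l/2)$ to $\gamma$ at both ends. Thus $L_\omega\to L_0$ as $\omega\to0$.

Fix a small $\omega>0$ and a discord for $L_\omega$. Put $\phi_j=L_\omega\zeta_j$, and for $\phi^a_j\ne0$ let $i(a,j)$ be a row satisfying \eqref{eq:adm}. Let $b_a\ge0$ be smooth functions of integral one supported near $\theta_a$, and let $\hat z$ solve
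\[
-\hat z''+\omega^2\hat z=\sum_a b_a\,S\phi^a .
\]
The function $G$ is continuous. So if the supports are small, $\hat z$ is close to $z^a$ on the support of $b_a$. The functions
\[
g_{ij}(\theta)=-\sum_{a:\ i(a,j)=i}\frac{\phi^a_j\,b_a(\theta)}{S_{ij}\hat z_i(\theta)}
\]
are then smooth and nonnegative, and $v_j=-\sum_ig_{ij}(\theta)S_{ij}(x_i-1)$ is a monotone kinetics. On the cylinder $0\le y\le\pi/\omega$, the function $x=\one+\varepsilon\hat z(\theta)\sin\omega y$ is a positive steady state with boundary value $\one$ for every small $\varepsilon$.
\end{proof}

The search for robust Lyapunov functions in \cite{BG,AA} leads to common Lyapunov functions for rank-one linear systems. For the present networks, Theorem~\ref{th:main} decides this problem on $\im S$, with no assumption of convexity or piecewise linearity.

\begin{cor}
The systems $\dot z=-R_{ij}z$ admit a common nonincreasing, continuous, positive definite function on $\im S$ if and only if {\rm(C1)} and {\rm(C2)} hold.
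\end{cor}

\begin{proof}
The norm of Proposition~\ref{pr:ab} is such a function. Conversely, given such a function, Lyapunov's argument shows that all finite products $P$ of the maps $e^{-tR_{ij}}$, $t\ge0$, send a fixed small ball of $\im S$ into the unit ball. Then $\|z\|=\sup_P\|Pz\|_2$ is a norm in which these maps are nonexpansive. This gives $\ell(R_{ij}z)\ge0$ for norming $\ell$, hence \eqref{eq:diss}, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Stability under Unequal Diffusion}

At a steady state the matrix $D$ can be absorbed into the kinetics, as in Proposition~\ref{pr:bc}. Along a trajectory it cannot, and proportional species can no longer be merged. This leaves a smaller class of networks.

\begin{thm}\label{th:dyn}
For a reversible network with no species on both sides of a reaction, the following are equivalent.
\begin{itemize}
\item[(a)] Condition {\rm(C1)} holds, and every reaction of the original network involves at most two species.
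\item[(b)] For every distributed or compartmental model with monotone kinetics there are $C,\mu>0$ such that any two positive solutions with the same inputs satisfy
\[
\|\tilde x(t)-x(t)\|_{L^1}\le Ce^{-\mu t}\|\tilde x(0)-x(0)\|_{L^1}
\]
as long as both exist.
\item[(c)] No model with at most eight compartments, $u=0$ and a common strictly monotone balanced kinetics has a positive steady state whose linearization has an eigenvalue with positive real part.
\end{itemize}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). This is the classical $L^1$ estimate; compare \cite{MKO,AS}. Scale $S$ to have entries in $\{0,\pm1\}$, and let $z$ be the difference of the solutions in the scaled coordinates. As in Proposition~\ref{pr:ab}, the maps $\Pi_{ij}$ do not increase $\sum_i|z_i|$, now on all of $\mR^m$. Hence $(\sgn z)^\trs R_{ij}z\ge0$.

Let $\psi$ solve \eqref{eq:psi}. Let $B$ be a smooth, even, convex approximation of the absolute value with $B(0)=0$. Then $\partial_\nu B(z_i)=0$ on $\partial M$ and $B(z_i)=0$ on $\Gamma$. Green's formula gives
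\[
\int_M\psi B'(z_i)\Delta z_i\le\int_M\psi\,\Delta B(z_i)\le-\int_MB(z_i).
\]
Passing to the limit, with $D=\diag(d_i)$, we obtain in the integrated sense
\[
\frac{d}{dt}\sum_i\int_M\psi|z_i|\le-\sum_id_i\int_M|z_i| .
\]
Since $\psi$ is bounded and at least one, (b) follows. For compartments, use $\psi=L^{-1}V\one$ and the inequality $\sgn(z_i^a)(Lz_i)^a\ge(L|z_i|)^a$.

(b)$\Rightarrow$(c). By (b), every positive steady state is Lyapunov stable.

(c)$\Rightarrow$(a). If (C1) fails, the proof of Theorem~\ref{th:main}(i) gives a steady state with $V=I$ and $\det\Phi'<0$. The linearization $-\Phi'$ then has a positive eigenvalue.

Suppose that a reaction $j$ involves three species, numbered $1,2,3$. Take a chain of four compartments with $V_a=K^a$, $c_{a,a+1}=K^a$ and $\gamma_a=\gamma$. Let $d_1=28$ and $d_2=1$. Put $i(1)=3$, $i(2)=1$ and $i(4)=2$. For $a\in\{1,2,4\}$, choose the sensitivity of reaction $j$ to species $i(a)$ in compartment $a$ so that $V_ag^a_{i(a)j}S_{i(a)j}^2=\kappa$. Let all other sensitivities vanish. For $\operatorname{Re}\lambda>0$ define
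\[
H_{ab}(\lambda)=\big[(\lambda V+d_{i(a)}L)^{-1}\big]_{ab},\qquad a,b\in\{1,2,4\}.
\]
If $(\kappa^{-1}I+H(\lambda))\phi=0$ with $\phi\ne0$, put $\phi^3=0$. Then $z_i=S_{ij}(\lambda V+d_iL)^{-1}\phi$ defines an eigenvector of the linearization with eigenvalue $\lambda$.

We let successively $\kappa\to\infty$, $\gamma\to0$, $d_3\to\infty$ and $K\to\infty$. All limits are locally uniform in $\operatorname{Re}\lambda>0$. Multiply the first row of $H$ by $\sum_aV_a$. As $d_3\to\infty$, it tends to $(1,1,1)/\lambda$. Multiply the other rows by $V_a$, and note that
\[
V(\lambda V+dL_0)^{-1}=(\lambda I+dL_0V^{-1})^{-1}.
\]
As $K\to\infty$, the matrix $L_0V^{-1}$ tends to the lower bidiagonal matrix with diagonal $(1,1,1,0)$ and subdiagonal entries $-1$. Up to a nonvanishing factor, the limiting determinant is therefore
\[
\det\begin{pmatrix}1&1&1\\[2pt] \frac{28}{\lambda+28}&1&0\\[2pt] \frac1{(\lambda+1)^3}&\frac1{(\lambda+1)^2}&1\end{pmatrix}
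=\frac{\lambda}{\lambda+28}\Big(1+\frac{27}{(\lambda+1)^3}\Big).
\]
It vanishes at $\lambda=(1\pm3\sqrt{3}\,\mathrm{i})/2$. By Hurwitz's theorem, applied to the four limits in reverse order, a zero with positive real part persists for finite positive parameters. Lemma~\ref{le:real} realizes these sensitivities at a steady state with arbitrarily small error, which contradicts (c).
\end{proof}

\section{Chemical Example}

\newsec{Enzyme Reaction} The network studied in \cite{SSS} is
\[
X_1+X_2\rightleftharpoons X_3\rightleftharpoons X_1+X_4 ,
\]
with enzyme $X_1$ and intermediate complex $X_3$. The entries of $S$ are $0,\pm1$, so (C1) holds. The rows of $X_1$ and $X_3$ are proportional, so both reactions have degree two in the reduced graph. By Theorem~\ref{th:main}, there is at most one positive steady state, however far from equilibrium the boundary is held. The same is true of any pathway of such steps, branched or cyclic, in which each step has its own enzyme and intermediate. By Theorem~\ref{th:dyn}, the unique steady state is nevertheless unstable for some medium, diffusion coefficients and balanced monotone kinetics.

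\newsec{Competitive Inhibition} Add the reaction $X_1+X_5\rightleftharpoons X_6$. In a stirred flow reactor this mechanism is a standard example of uniqueness \cite{CTF}. But the rows of $X_1$ and $X_3$ are no longer proportional. The enzyme and the first reaction both have degree three, and (C2) fails.

Two compartments with the same mass action kinetics already show the effect. In \eqref{eq:comp} take $V=I$, $D=I$, $c_{12}=\gamma_1=\gamma_2=3$ and
\[
v(x)=\big(1000x_1x_2-150x_3,\ \ x_3-x_1x_4,\ \ x_1x_5-x_6\big),
\]
which is balanced at $x^*=(1,\,0.15,\,1,\,1,\,1,\,1)$. Put
\begin{align*}
x^1&=(0.001,\ 0.027,\ 1,\ 94.019,\ 0.998,\ 1),& \zeta^1&=(-18,-19,-2),\\
x^2&=(1,\ 0.052,\ 1,\ 2,\ 34,\ 1),& \zeta^2&=(-1,-7,-5).
\end{align*}
Then $z^1=(1,18,1,-19,2,-2)$ and $z^2=(-1,1,6,-7,5,-5)$. Direct substitution gives
\[
v'(x^1)z^1=(-105,-93,3)=6\zeta^1-3\zeta^2,\qquad
v'(x^2)z^2=(48,15,-24)=6\zeta^2-3\zeta^1 .
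\]
Thus $\Phi'(X)z=0$. Since $\Phi$ is quadratic, $\Phi(X+\varepsilon z)=\Phi(X-\varepsilon z)$. For $0<\varepsilon<10^{-3}$ these are two positive steady states with the same inputs. Some of the required input flows are withdrawals.

\newsec{Binding Networks} Given a connected simple graph, consider one reaction $A_i+A_k\rightleftharpoons A_{ik}$ for each edge $ik$. Condition (C1) holds. The species $A_i$ has the degree of the vertex $i$, and a reaction has degree three in the reduced graph exactly when neither of its endpoints is a leaf. So uniqueness holds for all media and all monotone kinetics if and only if the graph is a path, a cycle or a star. Every other tree gives a network that can be made multistationary although its species-reaction graph has no cycle.

\section{Concluding Observations}

For reversible networks with no species on both sides of a reaction, we have characterized uniqueness and stability of the driven steady state over all media and all monotone kinetics. Nonexpansivity, so far a sufficient condition for uniqueness, is also necessary. Whenever a kinetics-independent norm exists on $\im S$, a sum of norms of two explicit types will do.

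The necessity statements use the freedom specified in Theorem~\ref{th:main}(i)--(iii). For mass action with spatially uniform rate constants and no input flows, conditions (C1) and (C2) are sufficient, and we do not claim that they are necessary. Likewise, the sufficiency proofs cover irreversible reactions, since sensitivities may vanish, but the obstructions use both directions of a reaction. Exact conditions in these two settings are left open.

\end{document}
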